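\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\EE}{\mathcal E}
\newcommand{\Sp}{\mathcal S}
\newcommand{\V}{\mathcal V}
\newcommand{\e}{\mathbf e}
\newcommand{\row}{\boldsymbol\xi}
\DeclareMathOperator{\gh}{gh}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\coker}{coker}

\title{Universality for lattices spanned by products of i.i.d.\ random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be a product of $k$ independent $N\times N$ matrices whose entries are i.i.d., bounded, non-constant and of mean zero. We show that the short vectors of the lattice $P\Z^N$ undergo a transition at $k_*=\log(N/2\pi e)$. For $k\le k_*-\epsilon$, the shortest vectors are, with high probability, the columns of $P$. For $k\ge k_*+\epsilon$, with $k$ at most polynomial in $N$, their lengths obey the same Poisson limit law as in a Haar random lattice. In the latter range, if the entries are integers and are non-constant modulo $p$, these lengths are asymptotically independent of the cokernel of $P$ modulo $p^a$.
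\end{abstract}

\section{Introduction}

The columns of a nonsingular integer matrix span a lattice, which can be studied at each prime and at the real place. Modulo a prime power, Lvov \cite{L} showed that the span of a product of i.i.d.\ matrices is distributed as in the Haar model, up to an exponentially small error. At the real place, the Haar model is the invariant probability measure on $SL_N(\R)/SL_N(\Z)$. Here universality fails for a single matrix, because its columns are much shorter than the vectors of a Haar random lattice of the same covolume.

We show that universality of the lengths of short vectors sets in when there are enough factors, and we locate the transition exactly. For bounded entries of mean zero and at most polynomially many factors, we determine:
\begin{itemize}
\item[(A)] the shortest vectors of the lattice, below the threshold;
\item[(B)] the limiting joint law of their lengths, above the threshold;
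\item[(C)] the joint law of these lengths and the cokernel modulo $p^a$, above the threshold and for integer entries that are non-constant modulo $p$.
\end{itemize}

\subsection{Previous work on matrix products and on random lattices}

Nguyen and Van Peski proved universality for cokernels of products, with a fixed number of factors in \cite{NVP1} and a growing number in \cite{NVP2}. Flags of cokernels were treated with Huang in \cite{HNVP}. Lvov \cite{L} obtained total variation bounds that also cover spans and determinants. These results all concern the finite places.

For Haar random lattices, the basic tools are the mean value formulas of Siegel \cite{Si} and Rogers \cite{R1}. Rogers \cite{R2} proved a Poisson limit for the number of lattice points in a ball, and S\"odergren \cite{So} proved convergence of the whole process of lengths. See \cite{Kim,Kl} for quantitative versions. In fixed dimension, the Haar measure is the limit of random sublattices of large index \cite{GM}, and equidistribution of random walks on the space of lattices is studied in \cite{BQ}. We know of no earlier result on the short vectors of $P\Z^N$ when $N$ and $k$ grow together.

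We borrow two ideas from Littlewood--Offord theory. Lemma \ref{count} is a variant of the counting theorem of Nguyen and Vu \cite{NV}. Its proof combines their dual set argument, which builds on Hal\'asz \cite{H}, with a greedy selection as in Tao and Vu \cite{TV}. Our notion of a generic matrix is a least common denominator condition in the sense of Rudelson and Vershynin \cite{RV}.

\subsection{Outline}

For a lattice $L\subset\R^N$, let $\gh(L)$ be the radius of the ball of volume $\det L$ (the ``Gaussian heuristic''). Let $\ell_1(L)\le\ell_2(L)\le\cdots$ be the lengths of the pairs $\pm x$ of nonzero vectors of $L$, and put
\[
\V_i(L)=\big(\ell_i(L)/\gh(L)\big)^N .
\]
We call a sequence of random lattices \emph{asymptotically Poisson} if, for every $m$, the vector $(\V_1,\dots,\V_m)$ converges in law as $N\to\infty$ to the first $m$ points of a Poisson process of intensity $1/2$ on $(0,\infty)$. Haar random lattices have this property \cite{So}.

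\begin{theorem}\label{main}
Fix $\epsilon,K>0$ and a bounded, non-constant real random variable $\xi$ of mean zero. Let $M_1,M_2,\dots$ be independent $N\times N$ matrices whose entries are independent copies of $\xi$. Put $P=M_1\cdots M_k$, where $k=k(N)$, and
\[
k_*=\log\frac{N}{2\pi e}.
\]
\begin{itemize}
\item[(a)] Suppose $1\le k\le k_*-\epsilon$. With probability tending to $1$, the $2N$ shortest nonzero vectors of $P\Z^N$ are the columns of $P$ and their negatives, and they have length $(1+o(1))e^{(k-k_*)/2}\gh(P\Z^N)$.
\item[(b)] Suppose $k_*+\epsilon\le k\le N^K$. Then $P\Z^N$ is asymptotically Poisson.
\end{itemize}
\end{theorem}

In both cases $P$ is nonsingular with probability tending to $1$.

\begin{corollary}
In case (b), suppose also that $\xi$ is integer valued and non-constant modulo a prime $p$. Fix $a$ and $m$. Then $(\V_1,\dots,\V_m)$ is asymptotically independent of the isomorphism class of $\coker(P\bmod p^a)$.
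\end{corollary}

\begin{remark}
The theorem applies, for example, to random sign matrices. In case (a), the lattice determines $P$ up to the order and signs of its columns. Some upper bound on $k$ is necessary in (b), since for discrete $\xi$ the product is eventually singular. We do not claim that the polynomial range is optimal.
\end{remark}

The value of $k_*$ is easy to predict. For entries of variance one, a column of $P$ has length about $N^{k/2}$, whereas $\gh(P\Z^N)$ is about $(N/e)^{k/2}\sqrt{N/2\pi e}$. The work lies in showing that the columns are the only obstruction.

We write $P$, up to a scalar, as $AGMB$, where $M$ is a single factor and $B$ is a product of twenty factors. Our main estimate, in \S\ref{sec:main}, takes the place of the Siegel--Rogers formula. Symbolically it reads
\[
\E\sum_X F(MBX)\ \approx\ \E\int F(MBX)\,dX ,
\]
where $X$ runs over nondegenerate tuples of lattice vectors and $F$ is supported on a product of very elongated ellipsoids. The preimage of a ball under $AG$ is such an ellipsoid.

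In \S\ref{sec:first} we deduce lower bounds on the lengths of lattice vectors. The Poisson law needs more, because the relevant radius depends on $\det(MB)$. In \S\ref{sec:second} we apply the estimate to two independent copies of $A$, and so compute moments conditionally on $G$, $M$ and $B$. Theorem \ref{main} is proved in \S\ref{sec:k}, and its corollary in \S\ref{sec:p}.

\section{Universality results for lattices spanned by products}

\subsection{Notation and preliminary estimates}

We rescale $\xi$ to have variance one, and assume $K\ge2$ and $N$ large. Constants $c,C$ may depend on $\xi$ and on the fixed parameters, but not on $N$, $k$ or the lattice. We put
\[
T=\exp(\log^3N),\qquad \Delta=\sqrt{N!},\qquad \e(x)=e^{2\pi ix},\qquad (N)_r=\frac{N!}{(N-r)!}.
\]
The symbol $\Q$ stands for a quantity of the form $\exp((\log N)^C)$, which may change from line to line. An event is \emph{rare} if its probability is at most $\exp(-N^{1-o(1)})$. A \emph{unit cube} is a half-open cube of the standard tiling.

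Let $M$ be a copy of $M_1$, and let $\row$ be a copy of one of its rows. We always have $\|M\|\le CN$. We use the following standard bounds, in which $\Pi$ is an orthogonal projection of rank $n$ and $u$ is a unit vector:
\begin{align}
\PP(\|M^{-1}\|>N^K)&\le CN^{1/2-K},\label{inv}\\
\PP\big(\big||\Pi\row|^2-n\big|>t\big)&\le2e^{-c\min(t^2/n,\,t)},\label{hw}\\
\E\exp\big(t(|Mu|^2/N-1)\big)&\le e^{Ct^2/N}\qquad(|t|\le cN).\label{mgf}
\end{align}
The first is from \cite{RV}, the second is the Hanson--Wright inequality \cite{RV2}, and the third is Bernstein's bound.

Let $\zeta$ be the difference of two independent copies of $\xi$, conditioned on having absolute value at least $1$. Then $|\E\,\e(\xi x)|\le\exp(-c\,\E|1-\e(\zeta x)|^2)$. By Jensen's inequality, for $y\in\R^N$,
\begin{equation}\label{char}
|\E\,\e(\row y)|\le\E\prod_i\phi(\zeta y_i),\qquad \phi(x)=\exp(-c|1-\e(x)|^2).
\end{equation}

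\begin{lemma}\label{basic}
Let $j\le4\log N$ and $A=N^{-j/2}M_1\cdots M_j$.
\begin{itemize}
\item[(a)] For fixed $d$ and $\tau\ge T^{-6}$, we have $\E\det(MM^\top+\tau)^{-d/2}\le\Q\Delta^{-d}$. With probability $1-O(N^{1/2-K})$ the matrix $M$ is \emph{tame}, meaning that $\|M^{-1}\|\le N^K$ and $\Delta/\Q\le|\det M|\le\Q\Delta$.
\item[(b)] On a given subspace of dimension at most $N/\log^5N$, we have $|Au|=(1+o(1))|u|$ uniformly, except with probability $\exp(-cN/\log^4N)$.
\item[(c)] $\|A\|\le\exp(C\sqrt{\log N})$, except with probability $e^{-N}$.
\item[(d)] Suppose $j\ge\beta\log N$ with $\beta>0$ fixed. With probability $1-O(N^{1-K})$, for every integer $n\in[N/\sqrt{\log N},N/4]$, at least $n$ singular values of $A$ are at most $(3n/N)^{j/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The determinant is at least $\prod_i(\tau+d_i^2)$, where $d_i$ is the distance from row $i$ to the span of the earlier rows. Given those rows, $d_i\ge|\Pi\row|$ for a projection of rank $n=N-i+1$. For $x\ge1/2$ we have $x^{-d/2}\le1-\frac d2(x-1)+C(x-1)^2$, and the right side is nonnegative for all $x$. Apply this to $x=|\Pi\row|^2/n$, which has mean $1$. By \eqref{hw},
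\[
\E(\tau+|\Pi\row|^2)^{-d/2}\le n^{-d/2}(1+C/n)+2\tau^{-d/2}e^{-cn}.
\]
We use this for $n\ge\log^4N$, and the bound $\tau^{-d/2}$ for smaller $n$. This proves the first assertion. Tameness follows from \eqref{inv}, the identity $\E(\det M)^2=\Delta^2$, and Markov's inequality.

(b) By \eqref{mgf}, each normalized factor changes the length of a given vector by a factor $1+O(\log^{-2}N)$, except with probability $2\exp(-cN/\log^4N)$. Take a union bound over a $1/4$-net of the unit sphere of the subspace.

(c) Take $t=N/\sqrt{\log N}$. Since $x^t\le e^{t(x-1)}$, \eqref{mgf} gives $\E|Au|^{2t}\le e^{CN}$ for unit $u$. Apply Markov's inequality on a $1/2$-net of the sphere.

(d) Let $r\ge N/2$, and let $V$ be a fixed $N\times r$ matrix with orthonormal columns. The rows of $MV$ are independent and isotropic, so Cauchy--Binet gives $\E\det(V^\top M^\top MV)=(N)_r$.

For a lower bound, put $r'=r-\lceil N^{0.9}\rceil$. Applying \eqref{hw} to successive distances, we see that the Gram determinant of $r'$ given rows of $MV$ is at least $e^{-2N^{0.9}}(r)_{r'}$, except with probability $e^{-cN^{0.7}}$. Except with twice this probability, the bound holds for half of all sets of $r'$ rows. The sum of all these Gram determinants is the $r'$-th elementary symmetric function of the squared singular values of $MV$. Hence the largest $r'$ squared singular values have product at least $\frac12e^{-2N^{0.9}}(N)_{r'}$. If $M$ is tame, the others are at least $N^{-2K}$, and so
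\[
\det(V^\top M^\top MV)\ge e^{-N^{0.95}}(N)_r.
\]

Apply both facts factor by factor, starting from the coordinate subspaces of dimension $r$ (one such subspace suffices for the lower bound). With the stated probability, the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $M_1\cdots M_j$ satisfy
\[
e^{-jN^{0.95}}(N)_r^j\le\sigma_1^2\cdots\sigma_r^2\le3^N(N)_r^j\qquad(N/2\le r\le N).
\]
Divide the upper bound for $r=N-n$ by the lower bound for $r=N-2n$. This gives $\sigma_{N-n}^2\le3^{N/n}e^{jN^{0.95}/n}(2n)^j\le(3n)^j$.
\end{proof}

\subsection{The main estimate}\label{sec:main}

In order to iterate later, we allow starting lattices other than $\Z^N$. A lattice $\Gamma$ is \emph{balanced} if, after it is scaled to covolume one,
\begin{itemize}
\item every nonzero vector has a coordinate of absolute value at least $1/10$;
\item every nonzero vector of the dual lattice has length at least $1/N$.
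\end{itemize}
The lattice $\Z^N$ is balanced. The first condition holds whenever $\ell_1(\Gamma)\ge\gh(\Gamma)/2$.

Fix an integer $d_0\ge2$ and a number $0<\gamma\le1/400$, and put $s=\lfloor N^{1-\gamma}\rfloor$. We consider tuples of $d\le d_0$ vectors, written as $N\times d$ matrices. Let $\Gamma$ be balanced and scaled so that $\det\Gamma=(80d_0)^N$. Its nonzero vectors then have sup norm at least $8d_0$.

Put $b=20$, $B_i=M_{k-i+1}\cdots M_k$ and $B=B_b$, with $B_0$ the identity. A matrix $X\in\R^{N\times d}$ is \emph{spread} if, for every unit vector $c\in\R^d$, more than $s$ coordinates of $Xc$ have absolute value at least $1$. A tuple $X\in\Gamma^d$ is \emph{regular} if $B_iX$ is spread for $0\le i<b$.

\subsubsection{Counting regular tuples}

Let $\rho(X)=\sup_a\PP(\row X\in a+[0,1)^d)$.

\begin{lemma}\label{count}
Let $\mathcal X$ be a set of spread $N\times d$ matrices with entries bounded by $T^5$, containing at most one matrix from each unit cube. Then
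\[
\sum_{X\in\mathcal X}\rho(X)^N\le N^{-(1/2-2\gamma)dN}.
\]
\end{lemma}

\begin{proof}
Round the entries down to multiples of $N^{-2}$. This preserves the cube of $X$ and changes $\rho(X)$ by a bounded factor. The matrix stays spread if the threshold $1$ is replaced by $1/2$. Let $x_1,\dots,x_N\in\R^d$ be its rows, and for $J\subset\{1,\dots,N\}$ put
\[
f(J)=\int_{|\theta|\le\sup|\zeta|}\ \prod_{i\in J}\phi(\theta\cdot x_i)\,d\theta .
\]
Then $1/\Q\le f(J)\le C$. Esseen's inequality $\rho(X)\le C\int_{|\theta|\le1}|\E\,\e(\row X\theta)|\,d\theta$ and \eqref{char} give $\rho(X)\le Cf(J)$ for every $J$.

Put $\alpha=N^{2\gamma-1}$. Starting from the empty set, add an index to $J$ as long as some index reduces $f(J)$ to at most $(1-\alpha)f(J)$. The process stops with $|J|\le\alpha^{-1}\log\Q\le s$. There are at most $\Q^s$ possibilities for the data $(J,(x_i)_{i\in J})$. Fix one of them.

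Let $g$ be the probability density proportional to the integrand of $f(J)$, and define
\[
\|y\|_g^2=\int|1-\e(\theta\cdot y)|^2g(\theta)\,d\theta .
\]
The function $\|\cdot\|_g$ is even and subadditive, and $\|y\|_g\le C|y|$. Because the process stopped, all rows outside $J$ lie in the symmetric set $U=\{y:\|y\|_g^2\le C\alpha\}$. This set is compact by the Riemann--Lebesgue lemma. Since $X$ is spread, the convex hull of $U$ contains the ball of radius $1/2$.

Choose $u_1,\dots,u_d\in U$ with determinant of maximal absolute value. By Cramer's rule, $U$ lies in the parallelepiped $\mathcal P=\{\sum c_lu_l:|c_l|\le1\}$. Let $U'$ be the neighborhood of $U$ of a small constant radius, so that $U'\subset2\mathcal P$. The translates
\[
U'+5\textstyle\sum_l n_lu_l,\qquad n_l\in\Z,\quad 0\le n_l\le c\alpha^{-1/2},
\]
are disjoint and lie in $\{\|y\|_g\le1\}$. On the latter set $\operatorname{Re}\hat g\ge1/2$, so by Plancherel its volume is at most $4\int g^2\le4/f(J)$. Thus $\vol U'\le C\alpha^{d/2}/f(J)$, and $U$ meets at most $C\alpha^{d/2}/f(J)$ unit cubes of $\R^d$.

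At most $(C\alpha^{d/2}/f(J))^N$ matrices therefore share our data, and each contributes at most $(Cf(J))^N$. The total is at most $\Q^s(C\alpha^{d/2})^N$, which suffices.
\end{proof}

Let $\Sp$ be the set of $x\in\Gamma$ with $|x|\le T^4$ that have at most $s$ coordinates of absolute value $\ge4d_0$. Such a vector is determined by the positions and integer parts of these coordinates, so $|\Sp|\le\Q^s$.

We call $B$ \emph{good} if its factors are tame and the following holds: for every $x\in\Gamma\setminus\Sp$ with $|x|\le T^4$ and every $i<b$, more than $s$ coordinates of $B_ix$ have absolute value $\ge4d_0$. In particular, all such $x$ are then regular.

\begin{lemma}\label{dom}
\begin{itemize}
\item[(a)] Fix $i\le b$ and a unit cube in $\R^{N\times d}$. Consider the $X\in\Gamma^d$, with columns of length at most $T^4$, for which $B_0X,\dots,B_{i-1}X$ are spread and $B_iX$ lies in the cube. Their expected number is at most $N^{-(1/2-2\gamma)idN}$.
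\item[(b)] $B$ is good with probability $1-O(N^{1/2-K})$.
\item[(c)] Let $B$ be good. If $X\in\Gamma^d$ is not regular and has columns of length at most $T^4/2$, then some column of $X$ belongs to a set of size $\Q^s$ determined by the other columns.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $i=0$, a unit cube contains at most one point of $\Gamma^d$. A new factor sends a given matrix $Y$ into a given cube with probability at most $\rho(Y)^N$. Sum over the cube containing $Y$, and use Lemma \ref{count} and induction.

(b) Suppose $x\notin\Sp$ violates the condition, and let $i\ge1$ be the first index where it does. Then $B_ix$ lies in one of $C^N\Q^s$ unit cubes. By (a), this happens for some $x$ with probability at most $C^NN^{-N/4}$.

(c) There are $i<b$, a set $J$ of size $s$ and a unit vector $c$ such that the coordinates of $B_iXc$ outside $J$ have absolute value less than $1$. Divide $c$ by a coordinate $c_l$ of maximal absolute value, and round to a grid of mesh about $T^{-5}$. We get a vector $c'$ with $c'_l=1$ such that the coordinates of $B_iXc'$ outside $J$ have absolute value less than $2d_0$. There are $\Q^s$ choices of $(i,J,l,c')$. Given these and the other columns, two candidates for column $l$ differ by an element of $\Sp$, because $B$ is good.
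\end{proof}

\subsubsection{Statement and proof of the estimate}

We now condition $B$ to be good. This at most doubles the bound in Lemma \ref{dom}(a). The matrix $M$ is independent of $B$ and is not conditioned.

Given $D,\delta>0$, call a centered ellipsoid in $\R^N$ \emph{admissible} if its semi-axes lie in $[N^6,T]$ and at least $\delta N$ of them exceed $N^D$. For a Borel set $S\subset\R^{N\times d}$, put
\[
v(S)=\frac{\vol S}{(\Delta^{b+1}\det\Gamma)^d}.
\]
Let $S^+$ consist of the matrices obtained from elements of $S$ by moving each column a distance at most $N^3$.

Let $\kappa$ be the density of a sum of $N$ independent uniform variables on $[-N/2,N/2]$, and let $F_S=1_S*\kappa^{\otimes Nd}$. Then $F_S\le1_{S^+}$ and $1_S\le F_{S^+}$. Fix $t\in\{T,T^2\}$, and put $w(Y)=\exp(-\pi\sum_l|y_l|^2/t^2)$, where the $y_l$ are the columns of $Y$.

For $0\le u\le d$, define $Z_u(S)$ to be the total of $w(BX)F_S(MBX)$, where the first $u$ columns of $X$ are summed over the regular tuples in $\Gamma^u$ and each remaining column is integrated against $dx/\det\Gamma$. Thus $Z_d$ is a sum and $Z_0$ is an integral.

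\begin{proposition}\label{est}
Suppose that $D$ is large enough in terms of $K$ and $d_0$, and that $\gamma\le\delta/(20bd_0)$. Let $\EE=\EE_1\times\dots\times\EE_d$ be a product of admissible ellipsoids, and let $S\subset\EE$. Then $\E Z_0(S)\le\Q\,v(S^+)$, and for every $u$,
\begin{equation}\label{mainest}
|\E Z_u(S)-\E Z_0(S)|\le e^{-N^{1/4}}v(S^+)+N^{-cN}v(\EE).
\end{equation}
\end{proposition}

\begin{proof}
Write $Z_u(S)=\int F_S(MY)\,d\nu_u(Y)$, where $Y=BX$ and the measure $\nu_u$ includes the weight $w$. Let $\bar\nu_u$ be the same measure without the restriction to regular tuples. Let $p_Y$ be the convolution of the law of $\row Y$ with $\kappa^{\otimes d}$. Denoting the rows of $W$ by $W_i$, we have
\[
H(Y):=\E_MF_S(MY)=\int_S\prod_{i=1}^Np_Y(W_i)\,dW.
\]
Matrices $Y$ with a column longer than $T^3$ have total $\bar\nu_u$-mass at most $e^{-T}$. All the integrands below are bounded by $\Q^N$, and $v(\EE)\ge\Q^{-N}$. We may therefore include or omit these matrices at will.

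\medskip\noindent\emph{Step 1: integrals.}
For a set $I$ of rows, define $H_I$ like $H$, but omit the factors with $i\in I$. We claim that
\begin{equation}\label{HI}
\int H_I\,d\nu_0\le\Q^{|I|+1}v(S^+).
\end{equation}
The case $I=\emptyset$ is the first assertion of the proposition.

Let $M'$ consist of the rows of $M$ outside $I$. Let $g$ be a matrix of independent entries with density $e^{-\pi x^2}$. Its columns have length at most $N$ with probability at least $1/2$, so
\[
H_I(Y)\le2\,\E\int1_{S^+}(W_I,M'Y+g)\,dW_I.
\]
Give $Y$ the probability density $t^{-Nd}w$. For fixed $M$, the density of $M'Y+g$ is at most $\det(t^2M'M'^\top+1)^{-d/2}$. Hence
\[
\int H_Iw\,dY\le2t^{|I|d}\vol(S^+)\,\E\det(M'M'^\top+t^{-2})^{-d/2}.
\]
Fischer's inequality gives $\det(MM^\top+t^{-2})\le(CN)^{|I|}\det(M'M'^\top+t^{-2})$. Now \eqref{HI} follows from Lemma \ref{basic}(a) and $|\det B|\ge\Delta^b/\Q$.

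\medskip\noindent\emph{Step 2: removing high frequencies.}
Put $\theta_0=N^{2-D}$. Call $Y$ \emph{generic} if
\[
\dist(Y\theta,\Z^N)\ge N^{1/4}\quad\text{for all $\theta\in\R^d$ with }\theta_0\le|\theta|\le N^{-1/2}.
\]
Let $\hat\chi(\theta)=\chi_0(\theta/\theta_0)$, where $\chi_0:\R\to[0,1]$ is smooth and even, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Put $q_Y=p_Y*\chi^{\otimes d}$.

Suppose $Y$ is generic. By \eqref{char}, $|\hat p_Y(\theta)|\le e^{-c\sqrt N}$ for $\theta_0\le|\theta|_\infty\le1/N$. Since $\hat\kappa(\theta)=(\sin(\pi N\theta)/\pi N\theta)^N$, the integral of $|\hat p_Y|$ over $|\theta|_\infty\ge1/N$ is $O(\pi^{-N})$. Thus $|p_Y-q_Y|\le\eta:=e^{-N^{1/3}}$ everywhere.

For $a\in\{1,3\}$ and all $Y$, define
\[
H^{(a)}(Y)=\int_S\prod_i\big(q_Y(W_i)+a\eta\big)\,dW .
\]
If $0\le p_i\le r_i\le p_i+2\eta$, then $\prod r_i-\prod p_i\le\prod(r_i+2\eta)-\prod r_i$. Therefore, for generic $Y$,
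\begin{equation}\label{sand}
2H^{(1)}-H^{(3)}\le H\le H^{(1)}\le H^{(3)}\le H+\sum_{I\ne\emptyset}(4\eta)^{|I|}H_I.
\end{equation}

We also need a bound valid for every $Y$ with columns of length at most $T^3$. Put $\psi(x)=\theta_0/(1+\theta_0^2x^2)$. Then $|\chi*\kappa|\le C\psi$, and $\psi(x)^d\ge3\eta$ for $|x|\le T^4$. Hence
\begin{equation}\label{maj}
|H^{(a)}(Y)|\le C^N\,\E_M\prod_l(1_{\EE_l}*\psi^{\otimes N})(My_l).
\end{equation}
In particular, $H$ and $|H^{(a)}|$ are bounded by superpositions, of total mass at most $C^N$, of the functions $\PP(MY\in W+\EE)$, where $W\in\R^{N\times d}$.

\medskip\noindent\emph{Step 3: matrices that are not generic.}
Fix $W$, with columns $w_l$. Let $\Omega$ be the set of $Y$ with columns of length at most $T^3$ such that $MY\in W+\EE$. Let $\Omega'$ be its non-generic part, and let $\#$ denote the number of unit cubes meeting a set. We claim that
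\begin{equation}\label{cubes}
\E_M\#\Omega\le C^N\Delta^{-d}\vol\EE,\qquad
\E_M\#\Omega'\le C^NN^{-\delta N/4}\Delta^{-d}\vol\EE .
\end{equation}

Write $\EE_l=\{x:x^\top Q_lx\le1\}$. On the cubes meeting $\Omega$ we have $MY\in W+2\EE$. So on these cubes the function
\[
\prod_l\exp\Big(-\frac N2(My_l-w_l)^\top Q_l(My_l-w_l)-\frac{|y_l|^2}{2T^6}\Big)
\]
is at least $C^{-N}$. This function is at most $1$, and it is a multiple of a Gaussian density under which the columns are independent, with inverse covariances $NM^\top Q_lM+T^{-6}$. Since $NQ_l\le1$,
\[
\det(NM^\top Q_lM+T^{-6})\ge\det(NQ_l)\det(MM^\top+T^{-6}).
\]
The integral of the function is thus at most $C^N\vol(\EE)\det(MM^\top+T^{-6})^{-d/2}$. Lemma \ref{basic}(a) gives the first bound in \eqref{cubes}.

On the cubes meeting $\Omega'$ we have $\dist(Y\theta,\Z^N)\le r:=2N^{1/4}$ for some $\theta$ in a fixed net of $\Q$ points, all with $|\theta|\ge\theta_0$. Let $n=\lceil\delta N\rceil$. For every $M$, admissibility and $\|M\|\le CN$ show that each inverse covariance has $n$ eigenvalues at most $\theta_0^2$. Under our Gaussian law, the covariance of $Y\theta$ therefore has $n$ eigenvalues at least $1/d$.

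We may thus write $Y\theta$ as an isotropic Gaussian of variance $1/d$ in an $n$-dimensional subspace, plus an independent vector $x$. Given $x$, the probability that $\dist(Y\theta,\Z^N)\le r$ is at most
\[
\Big(\frac{Cr}{\sqrt n}\Big)^n\sum_{z\in\Z^N}\exp\Big(-\frac d2(|z-x|-r)_+^2\Big)\le C^NN^{-\delta N/4}.
\]
This proves the second bound in \eqref{cubes}.

By Lemma \ref{dom}(a), each of these cubes has expected $\nu_u$-mass at most $N^{3\gamma bdN}(\Delta^b\det\Gamma)^{-d}$. As $3\gamma bd\le3\delta/20$, the non-generic matrices contribute at most $N^{-cN}v(\EE)$ to $\E\int(H+|H^{(a)}|)\,d\nu_u$. This includes the case $u=0$.

\medskip\noindent\emph{Step 4: tuples that are not regular.}
We bound their contribution to $\E\int|H^{(a)}|\,d\bar\nu_u$ using \eqref{maj}. By Lemma \ref{dom}(c), some column $l$ has $\Q^s$ possibilities given the others. Its factor in \eqref{maj} is at most $\theta_0^N\vol\EE_l$.

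Distinct points of $B\Gamma$ are at distance at least $N^{-Kb}$. So the measure on the other $d-1$ columns gives each unit cube mass at most $N^{C_1N}$, and we apply the first bound of \eqref{cubes} to those columns. The contribution is at most $N^{C_2N}\theta_0^Nv(\EE)$, where $C_1,C_2$ depend only on $K$ and $d_0$. For large $D$ this is at most $N^{-N}v(\EE)$.

\medskip\noindent\emph{Step 5: Poisson summation.}
By Fourier inversion, $H^{(a)}$ is a superposition of characters $\e(\sum_l\omega_l\cdot y_l)$ with $|\omega_l|\le CN^{3/2}\theta_0$, of total mass at most $\vol S$. For the lattice $L=B\Gamma$,
\[
\sum_{y\in L}e^{-\pi|y|^2/t^2}\e(\omega\cdot y)=\frac{t^N}{\det L}\sum_{y^*\in L^*}e^{-\pi t^2|y^*-\omega|^2}.
\]
The term $y^*=0$ is the corresponding integral. Since $\Gamma$ is balanced, every other $y^*$ has length at least $N^{-b-2}$, which exceeds $2|\omega|$ for large $D$. Consequently
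\[
\int H^{(a)}\,d\bar\nu_u=\int H^{(a)}\,d\nu_0+O(e^{-T}).
\]

By Steps 3 and 4, the expected integrals of $H^{(a)}$ over the generic matrices, against $\nu_u$ and against $\nu_0$, differ by at most $N^{-cN}v(\EE)$. By \eqref{HI}, the last sum in \eqref{sand} has $\nu_0$-integral at most
\[
\Q\big((1+4\eta\Q)^N-1\big)v(S^+)\le\Q\eta\,v(S^+).
\]
Now integrate \eqref{sand} over the generic matrices against both measures, and apply Step 3 to $H$. This gives \eqref{mainest}.
\end{proof}

Applying the proposition to $S^+$ with $t=T^2$ gives a counting bound. If $S^+\subset\EE$, then
\begin{equation}\label{first}
\E\,\big|\{X\in\Gamma^d\text{ regular}:\ |Bx_l|\le2T^2\ \forall l,\ MBX\in S\}\big|\le\Q\,v(S^{++})+N^{-cN}v(\EE).
\end{equation}

\subsection{First consequence: lower bounds on lengths}\label{sec:first}

In this subsection and the next, $\Gamma$ is balanced and
\begin{equation}\label{range}
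\tfrac12\log N\le k\le4\log N.
\end{equation}
Fix $0<\beta\le1/4$, and put $h=\lceil\beta\log N\rceil$ and $j=k-b-1$. Write $N^{-j/2}P=AGMB$, where
\[
A=N^{-h/2}M_1\cdots M_h,\qquad G=N^{-(j-h)/2}M_{h+1}\cdots M_j,\qquad M=M_{j+1}.
\]
Besides conditioning $B$ to be good, we condition $A$ and $G$ to have tame factors and to satisfy Lemma \ref{basic}(c), and $A$ to satisfy Lemma \ref{basic}(d). The four matrices remain independent. We have discarded probability $O(N^{1-K})$, and the conditions on $A$ do not involve $d_0$.

We choose the parameters in the following order. First take $D\ge b+3$ as large as Proposition \ref{est} requires. Then take $\delta$ so small that $A$ has $\lceil\delta N\rceil$ singular values at most $N^{-D}$. Finally take $\gamma=\delta/(20bd_0)$. Put
\[
R_0=\sqrt{N/2\pi e}\;e^{-k/2}N^{(b+1)/2}(\det\Gamma)^{1/N},\qquad \EE(A,r)=\{y:|AGy|\le r\}.
\]
Then $cN^9\le R_0\le N^{11}$. For $R_0/2\le r\le200R_0$, the ellipsoid $\EE(A,r)$ is admissible, its semi-axes are at most $\sqrt T$, and
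\[
\Q^{-1}(r/R_0)^N\le v(\EE(A,r))\le\Q\,(r/R_0)^N.
\]

Suppose that $M$ is tame as well. Then $\gh(AGMB\Gamma)$ is within a factor $\Q^{1/N}$ of $R_0$. Moreover, $MBx\in\EE(A,r)^+$ forces $|Bx|=o(T)$, so the weight $w$ is $1-o(1)$ wherever it matters. In particular,
\begin{equation}\label{Z0}
Z_0(\EE(A,r))=(1+o(1))\frac{\vol\EE(A,r)}{\det(MB\Gamma)}.
\end{equation}

\begin{theorem}\label{lower}
Let $\Gamma$ be balanced, assume \eqref{range}, and fix $0<\epsilon\le1/2$. With probability $1-O(N^{1-K})$, we have $\gh(P\Gamma)=(1+o(1))(N/e)^{k/2}\gh(\Gamma)$, and:
\begin{itemize}
\item[(a)] $|Px|\ge(1-\epsilon)\min\big(N^{k/2}|x|,\gh(P\Gamma)\big)$ for every $x\in\Gamma$;
\item[(b)] after $P\Gamma$ is scaled to covolume one, its dual has no nonzero vector shorter than $1/N$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $d_0=2$ and $\beta=1/4$. The formula for $\gh(P\Gamma)$ follows from tameness.

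(a) For $x\in\Sp$, use Lemma \ref{basic}(b) and a union bound. If $M$ is tame, any other $x$ violating (a) is regular and satisfies $MBx\in\EE(A,(1-\epsilon/2)R_0)$. By \eqref{first}, such an $x$ exists with exponentially small probability.

(b) Take $t=T$ and $\EE=\EE(A,r)$, with $1.05R_0\le r\le200R_0$. By Lemma \ref{dom}(c), the pairs that are not regular contribute at most $\Q^sZ_1(\EE)+e^{-T}$ to $Z_1(\EE)^2$. Expanding the square and applying Proposition \ref{est} to $\EE\times\EE$, we get
\[
\E\big(Z_1(\EE)-Z_0(\EE)\big)^2\le Ce^{-N^{1/4}}v(\EE)^2+\Q^sv(\EE)\le Ce^{-N^{1/4}}v(\EE)^2 .
\]
Apply Chebyshev's inequality and \eqref{Z0} at $O(N)$ radii, chosen so that successive volumes double.

Let $L$ be $P\Gamma$ scaled to covolume one. With the required probability, $L$ has at most $4u^N$ points in the ball of radius $u\gh(L)$, for all $1.1\le u\le100$. For $u>100$ it has at most $(6u)^N$ points there, as one sees by covering the ball with balls of radius $\gh(L)/2$. Partial summation and Poisson summation give
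\[
2^N\sum_{y\in L^*}e^{-4\pi|y|^2}=\sum_{z\in L}e^{-\pi|z|^2/4}\le4(1.1)^N+4\cdot2^N+o(1)\le5\cdot2^N.
\]
The multiples of a dual vector shorter than $1/N$ would contradict this.
\end{proof}

\subsection{Second consequence: the Poisson law}\label{sec:second}

\begin{theorem}\label{poisson}
Fix $\epsilon>0$ and $0<\beta\le1/4$. Let $\Gamma=\Gamma_N$ be balanced, assume \eqref{range}, and suppose that
\begin{equation}\label{super}
e^{k/2}\ell_1(\Gamma)\ge(1+\epsilon)\gh(\Gamma).
\end{equation}
Then $P\Gamma$ is asymptotically Poisson. Moreover, the conditional law of $(\V_1,\dots,\V_m)$ given $M_{h+1},\dots,M_k$ converges in probability to the same limit.
\end{theorem}

Fix $m$, and take $d_0=4m$ and $R=(1+N^{-1/2})R_0$. For $x\in\Gamma$ write $z=AGMBx$. Call $x$ \emph{$A$-short} if $x\ne0$, $|Bx|\le T^2$ and $|z|\le R$. Let $\mathcal N$ be the number of such vectors. Let $A'$ be an independent copy of $A$, and use primes for the objects defined from it.

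Repeated use of Lemma \ref{dom}(c) reduces any tuple of $A$-short vectors to a regular or empty subtuple, at the cost of a factor $\Q^s$. Since $s\ge\sqrt N$, \eqref{first} gives
\begin{equation}\label{mom}
\E\,\mathcal N^{4m}\le\Q^s.
\end{equation}
Proposition \ref{est} sees only regular tuples. The next lemma shows that these are the only ones that matter.

\begin{lemma}\label{reg}
Assume \eqref{super}. Outside a rare event, the following holds. Let $X$ consist of at most $m$ $A$-short vectors that are distinct up to sign, and let $X'$ consist of at most $m$ $A'$-short vectors that are distinct up to sign. Then $(X,X')$ is regular.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the left singular vectors of $A$ belonging to its $\lceil\delta N\rceil$ smallest singular values. Then $|\Pi Au|\le N^{-D}|u|$ for all $u$. Put $\tilde z=\Pi z/(\sqrt\delta R)$, $\lambda=1/\log N$ and $G_i=GMBB_i^{-1}$. Outside a rare event, the following statements hold, also with $A$ and $A'$ exchanged.
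\begin{itemize}
\item[(i)] Every nonzero $x\in\Sp$ has $|z|>R$ and $|GMBx|\le2|z|$. In particular, $A$-short vectors are regular.
\item[(ii)] No regular $x$ with $|Bx|\le2T^2$ has both $|z|\le2R$ and $|\tilde z|\le4\lambda$.
\item[(iii)] Every $A$-short vector has $\big||\tilde z|-1\big|\le\lambda$. Every regular pair of $A$-short vectors has $|\langle\tilde z_1,\tilde z_2\rangle|\le\lambda$.
\item[(iv)] Every regular pair consisting of an $A$-short and an $A'$-short vector has $|\langle A^\top z,A'^\top z'\rangle|\le R^2/100$.
\item[(v)] $|A'u|\ge|u|/2$ on each subspace $G_i\R^J+\operatorname{span}(GMBX)$, where $i<b$, $|J|\le s$, and $X$ consists of at most $d_0$ $A$-short vectors.
\end{itemize}
Statement (i) follows from Lemma \ref{basic}(b) and \eqref{super}. For (v), \eqref{mom} shows that $\mathcal N\le\exp(N/\log^5N)$ outside a rare event. The subspaces are independent of $A'$, so Lemma \ref{basic}(b) and a union bound apply.

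Each of (ii)--(iv) excludes a set of values of $z$, or of pairs of such values, that depends only on $A$ and $A'$. The $R/N$-neighborhood of this set has volume at most $\exp(-N^{1-o(1)})$ times that of the ball of radius $R$, or of the product of two such balls. For (ii) the ratio is at most $C^N\lambda^{\delta N}$. For (iii) and (iv) this is concentration of measure on the ball, together with $\|A\|,\|A'\|\le N^{o(1)}$. So \eqref{first} applies, with the ellipsoids $\EE(A,4R)$ and $\EE(A',4R)$.

\medskip\noindent\emph{Step 1: a criterion for regularity.}
Call a tuple of $A$-short vectors \emph{separated} if $|\sum c_l\tilde z_l|\ge\lambda|c|/2$ for all $c$, and similarly for $A'$. We claim that if $X$ and $X'$ are separated, with at most $d_0$ columns in total, then $(X,X')$ is regular. One of the two tuples may be empty.

If not, then $B_i(Xc+X'c')$ is within $\sqrt N$ of $\R^J$, for some unit vector $(c,c')$, some $i<b$ and some $|J|\le s$. By symmetry assume $|c'|\ge1/2$. The vector $u=GMBX'c'$ is within $N^{b+2}$ of one of the subspaces in (v), and $|A'u|\le d_0R$. Hence $|u|\le N^{b+3}$. On the other hand,
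\[
|u|\ge N^D|\Pi'A'u|\ge N^D\sqrt\delta R\lambda/4,
\]
which is a contradiction.

\medskip\noindent\emph{Step 2: short vectors do not correlate with $\Sp$.}
We claim that, outside a rare event,
\begin{equation}\label{orth}
|\langle z,z_0\rangle|\le R|z_0|/2\qquad\text{for all $A$-short $x$ and all }x_0\in\Sp .
\end{equation}
Condition on $G,M,B$. Let $q$ be the conditional probability that some $A$-short vector and some $A'$-short vector violate the inequality in (iv). A single short vector is separated by (iii), so Step 1 and (iv) give $\E q\le\exp(-N^{1-o(1)})$.

Let $u$ be a unit vector determined by $G,M,B$. Let $p$ be the conditional probability that some $A$-short vector has $\langle A^\top z,u\rangle>R/4$. Take $n=N^{o(1)}$ independent copies of $A$, where $n$ is a deterministic upper bound for $100\|A\|^2$. Suppose each copy has such a vector, and let $a_1,\dots,a_n$ be the corresponding values of $A^\top z/R$. Then
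\[
\frac{n^2}{16}\le\Big|\sum_ia_i\Big|^2\le\frac{n^2}{100}+\sum_{i\ne i'}\langle a_i,a_{i'}\rangle,
\]
so some pair has inner product greater than $1/100$. Thus $p^n\le n^2q$, and
\[
\E p\le(n^2\,\E q)^{1/n}\le\exp(-N^{1-o(1)}).
\]
Take a union bound over the directions $u$ of the vectors $GMBx_0$, $x_0\in\Sp$. Since $\langle z,z_0\rangle=\langle A^\top z,GMBx_0\rangle$, statement (i) gives \eqref{orth}.

\medskip\noindent\emph{Step 3: conclusion.}
Let $x_1\ne\pm x_2$ be $A$-short, and suppose the pair is not separated. By (iii), after changing the sign of $x_2$ if necessary, $|\tilde z_1-\tilde z_2|\le4\lambda$. By (ii), $x_0=x_1-x_2$ is not regular, so it lies in $\Sp$. Now \eqref{orth} gives $|z_0|^2=\langle z_1-z_2,z_0\rangle\le R|z_0|$, contradicting (i).

Every such pair is therefore separated, and so regular. By (iii), for $X$ as in the lemma, the Gram matrix of the $\tilde z_l$ is within $O(\lambda)$ of the identity. Hence $X$ is separated, and so is $X'$. Step 1 completes the proof.
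\end{proof}

\begin{proof}[Proof of Theorem \ref{poisson}]
Let $v_1,\dots,v_m$ be integer powers of $e^{1/N}$ in $[1/\Q,\Q]$. There are polynomially many such choices. Let $\EE_l$ be the dilate of $\EE(A,R_0)$ with $v(\EE_l)=v_l$. Put $S=\prod_l\EE_l$, define $S'$ in the same way from $A'$, and take $t=T$.

Apart from terms of total weight at most $e^{-T}$, the tuples contributing to $Z_m(S)$ consist of $A$-short vectors. These are distinct up to sign, because the tuples are regular. So by Lemma \ref{reg}, outside a rare event, $Z_m(S)Z_m(S')$ equals $Z_{2m}(S\times S')$ up to an error $e^{-T/2}$. By \eqref{mom} and Cauchy--Schwarz, the rare event contributes at most $\exp(-N^{1-o(1)})$ to the expected difference.

The products $Z_m(S)Z_0(S')$ and $Z_0(S)Z_0(S')$ are exactly $Z_m(S\times S')$ and $Z_0(S\times S')$. Apply Proposition \ref{est} for fixed $A,A',G$, and write $\E_A$ for expectation over $A$ alone. We obtain
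\begin{align*}
\E\Big[\big(\E_A[Z_m(S)-Z_0(S)]\big)^2\Big]
&=\E\big[(Z_m(S)-Z_0(S))(Z_m(S')-Z_0(S'))\big]\\
&\le\Q e^{-N^{1/4}}.
\end{align*}
With probability tending to $1$, then, $M$ is tame and $|\E_A[Z_m(S)-Z_0(S)]|\le1/N$ for all choices of $v_1,\dots,v_m$ at once. We may now choose the $v_l$ depending on $M$ and $B$.

Fix $V_1,\dots,V_m>0$. The ratio
\[
\frac{\vol\EE_l}{\det(MB\Gamma)}=\frac{v_l\,\Delta^{b+1}}{|\det MB|}
\]
does not depend on $A$. Choose the $v_l$ once so that it lies in $[e^{-2/N}V_l,e^{-1/N}V_l]$, and once so that it lies in $[e^{1/N}V_l,e^{2/N}V_l]$. In both cases $Z_0(S)=(1+o(1))\prod V_l$, by \eqref{Z0}.

The function $F_{\EE_l}$ lies between the indicators of $(1-N^{-3})\EE_l$ and $(1+N^{-3})\EE_l$. So, up to factors $1+o(1)$, the two values of $Z_m(S)$ bound from below and above the number of regular tuples with $(|Px_l|/\gh(P\Gamma))^N\le V_l$ for all $l$. By Lemma \ref{reg} and \eqref{mom}, replacing ``regular'' by ``distinct up to sign'' changes this number by a quantity of expectation $o(1)$. Dividing by the $2^m$ choices of sign, we find that
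\[
\E_A\,\big|\{(i_1,\dots,i_m)\text{ distinct}:\ \V_{i_l}(P\Gamma)\le V_l\text{ for all }l\}\big|\longrightarrow\prod_{l=1}^m\frac{V_l}2
\]
in probability.

These limits are the factorial moments of the Poisson process of intensity $1/2$, and the law of $A$ used here is the same for every $m$. Every subsequence has a further subsequence along which the convergence is almost sure for all $m$ and all rational $V_l$. The method of moments now gives the conditional statement, and hence the unconditional one. Removing the conditioning on $A$, $G$ and $B$ costs $o(1)$ in probability.
\end{proof}

\subsection{Varying $k$}\label{sec:k}

\begin{proof}[Proof of Theorem \ref{main}(a)]
By Lemma \ref{basic}, with probability tending to $1$, all factors are tame and all columns of $P$ have length
\[
(1+o(1))N^{k/2}=(1+o(1))e^{(k-k_*)/2}\gh(P\Z^N).
\]
A nonzero integer vector other than $\pm e_i$ has length at least $\sqrt2$. If $k\ge\frac12\log N$, the result therefore follows from Theorem \ref{lower}(a), used with a sufficiently small $\epsilon$.

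Suppose $k<\frac12\log N$. Take $d_0=2$, $\gamma=1/400$ and $\Gamma=160\,\Z^N$. Replace $b$ by $\min(k,20)$, which does not affect the proof of Lemma \ref{dom}. Lemma \ref{basic}(b) handles the vectors in $\Sp$. It remains to exclude regular $x$ with $|Px|\le320N^{k/2}$. By tameness, such vectors have $|x|\le T^4$.

For these $x$, the vector $Bx$ lies in an ellipsoid determined by $M_1,\dots,M_{k-b}$. With probability tending to $1$, this ellipsoid has semi-axes at least $\sqrt N$ and volume at most $C^Ne^{kN/2}N^{(b-1)N/2}$. It then meets at most $C^NN^{bN/2-N/4}$ unit cubes. By Lemma \ref{dom}(a), the expected number of such $x$ is at most $C^NN^{(2\gamma b-1/4)N}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
If $k\le4\log N$, apply Theorem \ref{poisson} to $\Z^N$. Condition \eqref{super} holds, with a smaller $\epsilon$, because $\gh(\Z^N)=(1+o(1))e^{k_*/2}$.

Otherwise, split the factors into consecutive blocks of lengths between $\frac32\log N$ and $4\log N$. A balanced lattice has $\ell_1\ge cN^{-1/2}\gh$, so it satisfies \eqref{super} for any such block. Use Theorem \ref{lower} with $\epsilon=1/2$ and with $K+2$ in place of $K$. It shows that a block sends a balanced lattice to a balanced lattice, except with probability $O(N^{-K-1})$.

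There are at most $N^K$ blocks. Hence the lattice on which the leftmost block acts is balanced with probability $1-O(1/N)$. Apply Theorem \ref{poisson} to that block, conditionally on the others.
\end{proof}

The same argument shows that the conditional assertion of Theorem \ref{poisson} holds for $P\Z^N$ throughout the range of Theorem \ref{main}(b).

\subsection{The finite places}\label{sec:p}

\begin{proof}[Proof of the Corollary]
All cokernels here are taken over $\Z/p^a\Z$. Put $P'=M_{h+1}\cdots M_k$. The Poisson limit holds conditionally on $P'$, for each fixed $\beta$. It is therefore enough to show that
\[
\lim_{\beta\to0}\ \limsup_{N\to\infty}\ \PP(\coker P\not\cong\coker P')=0.
\]
By \cite[Corollary to Theorem 2]{L}, the joint law of the cokernels of the partial products changes by $O(ke^{-cN})$ in total variation when the factors are replaced by uniform matrices. Applying this to the transposes, we may assume that the factors are uniform.

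Let $r$ be the number of summands $\Z/p^a\Z$ in $\coker P'$. The image of $P'$ lies in a free direct summand of rank $N-r$. With probability at least $1-p^{-r}$, a uniform matrix maps this summand isomorphically onto a free direct summand, and then the cokernel does not change. So the probability above is at most $\E\min(1,hp^{-r})+o(1)$.

The product $P'$ has at least $k_0=\lceil\frac12\log N\rceil$ factors. Hence $r\ge r_0$, where $r_0$ is the corresponding number for its first $k_0$ factors. By \cite[Theorem 1.1]{NVP2}, the variables $r_0-\log_pk_0$ are tight. Since $h/k_0\to2\beta$, the claim follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BQ} Y. Benoist and J.-F. Quint, Stationary measures and invariant subsets of homogeneous spaces (III), \emph{Ann. of Math.} 178 (2013).
\bibitem{GM} D. Goldstein and A. Mayer, On the equidistribution of Hecke points, \emph{Forum Math.} 15 (2003).
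\bibitem{H} G. Hal\'asz, Estimates for the concentration function of combinatorial number theory and probability, \emph{Period. Math. Hungar.} 8 (1977).
\bibitem{HNVP} Y. Huang, H. Nguyen and R. Van Peski, Cohen--Lenstra flag universality for random matrix products, preprint.
\bibitem{Kim} S. Kim, On the distribution of lengths of short vectors in a random lattice, \emph{Math. Z.} 282 (2016).
\bibitem{Kl} B. Klartag, Poisson approximation of random lattices, arXiv:2605.10479.
\bibitem{L} N. Lvov, Quantitative universality for products of i.i.d.\ random matrices, arXiv:2609.10899.
\bibitem{NVP1} H. Nguyen and R. Van Peski, Universality for cokernels of random matrix products, \emph{Adv. Math.} 438 (2024).
\bibitem{NVP2} H. Nguyen and R. Van Peski, Rank fluctuations of matrix products and a moment method for growing groups, arXiv:2409.03099.
\bibitem{NV} H. Nguyen and V. Vu, Optimal inverse Littlewood--Offord theorems, \emph{Adv. Math.} 226 (2011).
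\bibitem{R1} C. A. Rogers, Mean values over the space of lattices, \emph{Acta Math.} 94 (1955).
\bibitem{R2} C. A. Rogers, The number of lattice points in a set, \emph{Proc. London Math. Soc.} (3) 6 (1956).
\bibitem{RV} M. Rudelson and R. Vershynin, The Littlewood--Offord problem and invertibility of random matrices, \emph{Adv. Math.} 218 (2008).
\bibitem{RV2} M. Rudelson and R. Vershynin, Hanson--Wright inequality and sub-gaussian concentration, \emph{Electron. Commun. Probab.} 18 (2013).
\bibitem{Si} C. L. Siegel, A mean value theorem in geometry of numbers, \emph{Ann. of Math.} 46 (1945).
\bibitem{So} A. S\"odergren, On the Poisson distribution of lengths of lattice vectors in a random lattice, \emph{Math. Z.} 269 (2011).
\bibitem{TV} T. Tao and V. Vu, Inverse Littlewood--Offord theorems and the condition number of random discrete matrices, \emph{Ann. of Math.} 169 (2009).
\end{thebibliography}

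\end{document}
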